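\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Oh}{\mathcal O}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for Off-Policy Evaluation\\ of General Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GenTD evaluates interrelated general value functions (GVFs) off-policy by reweighting temporal difference updates with a learned density ratio. Xu, Yang, Wang and Liang bounded its mean-square error by $\Oh(1/T)$ plus the approximation error of the ratio. We give a short, self-contained proof of a sharper bound. Its tools are the nonexpansiveness of projections, a moving average and a scalar induction. The original argument twice infers monotonicity from eigenvalues. Neither inference is valid, and we show that the printed bound is false for some convex parameter sets. We prove the bound for every compact convex parameter set on which the claimed monotonicity of the GVF update holds. For product sets and large balls we prove it with no such hypothesis.
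\end{abstract}

\section{Introduction}

A general value function (GVF) is an expected discounted sum of a vector signal, taken over the future \cite{horde} or over the past \cite{reverse}. The second moment of the return and the gradient of the $Q$-function are examples. Both have signals that depend on the $Q$-function, so several GVFs must often be learned together. Xu, Yang, Wang and Liang \cite{xu} introduced GenTD to do this from off-policy data. Their main result \cite[Theorem 1]{xu} is that, with stepsizes of order $1/t$,
\begin{equation}\label{eq:orig}
\E\nm{\theta_T-\theta^*}^2\le
\Oh\Big(\frac{\nm{\theta_0-\theta^*}^2}{T^2}\Big)
+\Oh\Big(\frac1{\lambda_G^3T}\Big)
+\Oh\Big(\frac{\varepsilon_\rho}{\lambda_G^2}\Big).
\end{equation}
Here $\lambda_G$ measures conditioning and $\varepsilon_\rho$ is the approximation error of the density ratio.

Theirs is the only earlier proof we know. It passes through eight supporting lemmas and two weighted telescoping sums. It also treats two nonsymmetric matrices as positive definite because their eigenvalues have positive real parts. The matrix of the GVF update \cite[Proposition 2]{xu} need not be positive definite. The matrix of the density ratio update \cite[Appendix E.1]{xu} never is, since it has a zero diagonal block. This leads to the following question.
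\begin{itemize}
\item \emph{Is there a short and complete argument for the rate \eqref{eq:orig}?}
\end{itemize}

\noindent{\bf Our Contributions.}
{\bf (a)} We prove \eqref{eq:orig} for the unmodified algorithm, treating forward and backward GVFs at once. The proof improves $\lambda_G^{-3}$ to $\lambda_G^{-2}$ and $\varepsilon_\rho$ to $\varepsilon_\rho^2$, and uses no lemma of \cite{xu}.
{\bf (b)} We analyze the density ratio iterate by comparing it with its own moving average. The average is feasible, so the projection can simply be dropped from each estimate. This works for any closed convex constraint, even when the optimum lies on its boundary.
{\bf (c)} We show by examples that the statement in \cite{xu} needs two qualifications. The GVF parameter set cannot be an arbitrary convex set, and the hidden constants must depend on the discount factors. Our theorem includes every case in which the conclusion of \cite[Proposition 2]{xu} is true, and in those cases neither qualification is needed.

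\medskip
\noindent{\bf Related Work.}
Expanding one projected step and solving a scalar recursion is the classical analysis of stochastic approximation \cite{chung,njls}, applied to temporal difference (TD) learning in \cite{brs}. Our geometric weights are the usual diagonal scaling of a triangular matrix, and a quadratic version of the weights in \cite[Proposition 1]{xu}. The treatment of the diagonal blocks and the argument for Theorem~\ref{thm:truth} go back to \cite{tvr}.

The density ratio update is GradientDICE \cite{gdice}. That paper proves almost sure convergence without projection, and an $\Oh(T^{-1/2})$ duality gap for averaged projected iterates. It is known that a full-rank coupling can replace strong convexity in saddle point problems. See \cite{duhu,quli} for gradient methods and flows, and \cite{wangxiao} for an extrapolated proximal method. These results concern exact or variance-reduced updates. Projected schemes with two time scales and polyhedral constraints are studied in \cite{sbm} through the Skorokhod map.

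Adding a correction to an energy that dissipates in only some directions is the idea of hypocoercivity \cite{villani}. Moving averages of the iterates appear in \cite{smoothed,youmallada}, where they are fed back into the algorithm to stabilize it. Our average exists only in the proof, and we have not seen it used in this way before.

\section{Markov Decision Process and General Value Function}

Write $\xi=(s,a)$ for a state-action pair of a finite Markov decision process. The target policy $\pi$ induces an ergodic kernel $\mathsf P_\pi$ on these pairs, with stationary distribution $\mu$. The data are i.i.d.\ transitions $x_t=(\xi_t,\xi_t')$ with $\xi_t\sim D$ and $\xi'_t\sim\mathsf P_\pi(\xi_t,\cdot)$, where $D>0$. The density ratio is $\rho=\mu/D$.

We write $\E_D$ and $\E_\mu$ for expectations over a transition started from $D$ or $\mu$, and $\nm\cdot_D$ and $\nm\cdot_\mu$ for the corresponding $L^2$ norms. Unmarked norms of vectors and parameters are Euclidean, $\Gamma_R$ is the Euclidean projection onto $R$, and $\E_t$ conditions on $x_0,\dots,x_{t-1}$.

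Define $(Pf)(\xi)=\E_\mu[f(\xi')\mid\xi]$ for forward GVFs and $(Pf)(\xi')=\E_\mu[f(\xi)\mid\xi']$ for backward GVFs. In both cases, Jensen's inequality and stationarity give
\begin{equation}\label{eq:P}
\nm{Pf}_\mu\le\nm f_\mu .
\end{equation}
A \emph{GVF with causal filtering} \cite{xu} is the fixed point $G_\pi=(G_{\pi,1},\dots,G_{\pi,k})$ of the triangular operator
\[
(\T G)_i=B_i+\gamma_iPG_i+\sum_{j<i}A_{i,j}G_j .
\]
The functions $G_i$ and $B_i$ take values in $\R^{d_i}$, the maps $A_{i,j}$ are linear, and $0<\gamma_i<1$. Put $\gamma=\max_i\gamma_i$, and let $C_A>0$ bound the operator norms of the $A_{i,j}$ with respect to $\nm\cdot_\mu$. We fix the weight
\begin{equation}\label{eq:delta}
\delta=\frac{1-\gamma}{1-\gamma+2C_A},\qquad\text{so that}\qquad C_A\sum_{l\ge1}\delta^l=\frac{1-\gamma}2 .
\end{equation}

\section{Off-Policy Evaluation of GVFs: Formulation and Algorithm}

\subsection{Linear Function Approximation}

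The $i$-th GVF is approximated by $(\Phi_i\theta_i)(\xi)=\theta_i^\top\phi_i(\xi)$, where the features are linearly independent and $\nm{\phi_i(\xi)}\le1$. The parameter $\theta=(\theta_1,\dots,\theta_k)$ lies in a compact convex set $R_\theta$. (Boundedness is also assumed in \cite[Appendix E.1]{xu}.) Let
\[
\lambda_G=(1-\gamma)\min_i\lambda_{\min}\big(\E_\mu[\phi_i\phi_i^\top]\big)\in(0,1].
\]
The mean TD direction $g(\theta)$ is defined by
\[
\ip{g(\theta)}{\theta'}=\sum_i\ip{\Phi_i\theta_i-(\T\Phi\theta)_i}{\Phi_i\theta'_i}_\mu\qquad\text{for all }\theta'.
\]
For forward GVFs its sample version is $g(x,\theta)=\phi(\xi)^\top\big(\phi(\xi)\theta-m(x)\phi(\xi')\theta-B(\xi)\big)$. Here $\phi(\xi)\theta=(\Phi\theta)(\xi)$, and the matrix $m(x)$ holds the discounts and the sampled couplings. For backward GVFs, $\xi$ and $\xi'$ exchange roles. We use only that
\begin{equation}\label{eq:unbiased}
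\E_D[\rho(\xi)g(x,\theta)]=\E_\mu[g(x,\theta)]=g(\theta),\qquad
D_g:=\sup_{x,\ \theta\in R_\theta}\nm{g(x,\theta)}<\infty .
\end{equation}
As in \cite{xu}, the target is a point $\theta^*\in R_\theta$ satisfying
\begin{equation}\label{eq:VI}
\ip{g(\theta^*)}{\theta-\theta^*}\ge0\qquad\text{for all }\theta\in R_\theta .
\end{equation}
This says that $\Phi\theta^*$ is the $\mu$-projection of $\T\Phi\theta^*$ onto $\Phi R_\theta$, so the projected Bellman error vanishes. Equivalently, $\theta^*=\Gamma_{R_\theta}(\theta^*-\alpha g(\theta^*))$ for every $\alpha>0$. Such a point exists by Brouwer's theorem.

\subsection{Density Ratio Learning and GenTD}

The ratio is approximated by $\hat\rho_w=\psi^\top w$. The features $\psi(\xi)\in\R^{d_\rho}$ are linearly independent, and $w$ lies in a nonempty closed convex set $R_\rho$. With $\psi_t=\psi(\xi_t)$ and $\psi_t'=\psi(\xi_t')$, put
\[
K_t=\begin{bmatrix}(\psi_t'-\psi_t)\psi_t^\top\\ \psi_t^\top\end{bmatrix},\qquad
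C_t=\begin{bmatrix}\psi_t\psi_t^\top&0\\0&1\end{bmatrix},\qquad
b=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Let $K=\E K_t$ and $C=\E C_t\succ0$. The GradientDICE objective is $L(w,y)=\ip y{Kw-b}-\frac12\ip y{Cy}$, where $y$ collects the variables $(w_f,\eta)$ of \cite{xu}.

We assume that $K$ is injective. This is weaker than the assumption in \cite{xu} that the upper block of $K$ is nonsingular. The function $\max_yL(w,y)=\frac12\nm{C^{-1/2}(Kw-b)}^2$ is then strongly convex and has a unique minimizer $w^*$ in $R_\rho$. Put $y^*=C^{-1}(Kw^*-b)$. The gradient at $w^*$ is $p=K^\top y^*$, so
\begin{equation}\label{eq:p}
\ip pu\ge0\qquad\text{for all }u\in R_\rho-w^* .
\end{equation}
The approximation error in \eqref{eq:orig} is $\varepsilon_\rho=\nm{\hat\rho_{w^*}-\rho}_D$. Algorithm~\ref{alg} is GenTD in this notation.\footnote{We read $\theta_{\rho,t}$ in \cite[Algorithm 1]{xu} as $w_{\rho,t}$, and the leading $w_{\rho,t}$ in its $\eta$-update as $\eta_t$, in agreement with \cite[Appendix E.1]{xu} and \cite{gdice}.}

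\begin{algorithm}[ht]
\caption{GenTD \cite{xu}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\theta_0\in R_\theta$, $w_0\in R_\rho$, $y_0\in\R^{d_\rho+1}$
\FOR{$t=0,\dots,T-1$}
\STATE $y_{t+1}=y_t+\beta_t(K_tw_t-b-C_ty_t)$
\STATE $w_{t+1}=\Gamma_{R_\rho}(w_t-\beta_tK_t^\top y_t)$
\STATE $\theta_{t+1}=\Gamma_{R_\theta}\big(\theta_t-\alpha_t\hat\rho_{w_t}(\xi_t)g(x_t,\theta_t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Theorems}

We need one fact about each half of the algorithm. The first is that $g$ becomes strongly monotone when later GVFs receive smaller weights. Let $\ip\theta{\theta'}_\delta=\sum_i\delta^{2(i-1)}\ip{\theta_i}{\theta_i'}$, with norm $\nm\cdot_\delta$.

\begin{proposition}[Weighted Monotonicity]\label{prop:mono}
For all $\theta$ and $\theta'$,
\[
\ip{g(\theta)-g(\theta')}{\theta-\theta'}_\delta\ge\tfrac12\lambda_G\nm{\theta-\theta'}_\delta^2 .
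\]
\end{proposition}

The second is that the ratio estimate converges at rate $1/t$, although its update is not strongly monotone.

\begin{proposition}[Density Ratio Learning]\label{prop:ratio}
There is $\nu>0$, depending only on $K$ and $C$, with the following property. If $\tau\ge2$ and $2\le\nu\beta_t(t+\tau)\le c_\beta$ for all $t\ge0$, then
\[
\E\nm{\hat\rho_{w_t}-\hat\rho_{w^*}}_D^2\le\frac{D_\rho}{t+\tau}\qquad\text{for all }t\ge0 .
\]
The constant $D_\rho$ depends only on $\mathsf P_\pi,D,\psi,R_\rho,w_0,y_0,\tau$ and $c_\beta$.
\end{proposition}

\begin{theorem}[Convergence Rate of GenTD]\label{thm:main}
Let $\beta_t$ be as in Proposition~\ref{prop:ratio}, and let $4\le\lambda_G\alpha_t(t+\tau)\le c_\alpha$ for all $t\ge0$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\ip{g(\theta)-g(\theta^*)}{\theta-\theta^*}\ge\frac12\lambda_G\nm{\theta-\theta^*}^2$ for all $\theta\in R_\theta$.
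\item[(ii)] $R_\theta=R_1\times\dots\times R_k$, with one factor for each GVF.
\item[(iii)] $g(\theta^*)=0$, and $R_\theta$ is a ball about the origin of radius at least $\delta^{1-k}\nm{\theta^*}$.
\end{enumerate}
Put $\chi=1$ in case (i) and $\chi=\delta^{-2(k-1)}$ otherwise. Then, for forward and backward GVFs and all $T\ge0$,
\begin{equation}\label{eq:main}
\E\nm{\theta_T-\theta^*}^2\le\chi\left[\frac{\tau^2\nm{\theta_0-\theta^*}^2}{(T+\tau)^2}
+\frac{2c_\alpha^2D_g^2}{\lambda_G^2}\left(\frac{2D_\rho+4\nm\rho_D^2}{T+\tau}+\varepsilon_\rho^2\right)\right].
\end{equation}
\end{theorem}

The bound \eqref{eq:main} implies \eqref{eq:orig}. Indeed, $\lambda_G\le1$, and $\varepsilon_\rho^2\le\varepsilon_\rho$ when $\varepsilon_\rho\le1$. When $\varepsilon_\rho>1$, the left side is at most $\operatorname{diam}(R_\theta)^2\varepsilon_\rho/\lambda_G^2$. The factor $\chi$ depends only on $k$, $\gamma$ and $C_A$, and so is independent of the features.

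As in the proof in \cite{xu}, the stepsizes are of order $1/t$ with large enough leading constants. Any positive $\Theta(1/t)$ sequences with $\liminf t\alpha_t>4/\lambda_G$ and $\liminf t\beta_t>2/\nu$ qualify, for suitable $\tau$, $c_\alpha$ and $c_\beta$. The simplest choice is $\alpha_t=4/(\lambda_G(t+2))$ and $\beta_t=2/(\nu(t+2))$.

For completeness, we also record the companion bound \cite[Theorem 2]{xu} on the distance to the true GVF, with explicit weights.

\begin{theorem}[Distance to Ground Truth]\label{thm:truth}
If $R_\theta=R_1\times\dots\times R_k$, then
\[
\sum_i\delta^i\nm{\Phi_i\theta_i^*-G_{\pi,i}}_\mu\le\frac2{1-\gamma}\sum_i\delta^i\min_{\theta_i\in R_i}\nm{\Phi_i\theta_i-G_{\pi,i}}_\mu .
\]
If $g(\theta^*)=0$, the same holds for any $R_\theta$, with unconstrained minima on the right.
\end{theorem}

\noindent{\bf Comparison with the Original Statement.}
Proposition 2 of \cite{xu} asserts that (i) always holds, even without the factor $\frac12$, and the proof of \eqref{eq:orig} there rests on this. Case (i) therefore covers every instance for which that assertion is true. Cases (ii) and (iii) allow couplings of any strength, and for $k=1$ case (ii) covers every $R_\theta$. We do not prove \eqref{eq:orig} for arbitrary convex sets together with arbitrary couplings, because it is false in that generality. Both examples below satisfy the standing assumptions of \cite{xu}.

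\begin{example}[A Condition on $R_\theta$ Is Needed]\label{ex:set}
There is a GVF problem with $k=2$, $\lambda_G=\frac12$, a compact convex $R_\theta$ and a unique $\theta^*$, in which $\nm{\theta_T-\theta^*}^2=2$ for all $T$ and all stepsizes. The error $\varepsilon_\rho$ can be made arbitrarily small by changing only $\psi$.
\end{example}

\begin{example}[The Factor $\chi$ Is Needed]\label{ex:chi}
For every $k$ and $\lambda\in(0,1)$ there is a problem with $R_\theta=[-1,1]^k$, $C_A=1$, $D_g\le2\sqrt k$, $\lambda_G=1-\gamma=\lambda$ and $\varepsilon_\rho=\lambda^k$, in which $\lim_T\E\nm{\theta_T-\theta^*}^2\ge1$ for the stepsizes of Theorem~\ref{thm:main}.
\end{example}

In Example~\ref{ex:chi}, the quantity $\chi\varepsilon_\rho^2/\lambda_G^2$ stays bounded as $\lambda\to0$, so the last term of \eqref{eq:main} has the right order. For $k\ge3$ we have $\varepsilon_\rho/\lambda_G^2\to0$, so the constant in \eqref{eq:orig} cannot be uniform in $\gamma$.

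\section{Conclusion}

The rate of GenTD follows from two one-step inequalities, both solved by the same induction. A moving average supplies the missing decay for the density ratio, and geometric weights supply it for the coupled GVFs. We have not optimized the constant $\nu$, and a stepsize rule that does not require knowing it would be useful.

\begin{thebibliography}{99}
\bibitem{brs} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{Proc.\ COLT}, 2018.
\bibitem{chung} K.~L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25(3):463--483, 1954.
\bibitem{duhu} S.~S. Du and W.~Hu. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. In \emph{Proc.\ AISTATS}, 2019.
\bibitem{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.
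\bibitem{quli} G.~Qu and N.~Li. On the exponential stability of primal-dual gradient dynamics. arXiv:1803.01825, 2018.
\bibitem{sbm} R.~Singh, V.~S. Borkar, and E.~Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
\bibitem{horde} R.~S. Sutton, J.~Modayil, M.~Delp, T.~Degris, P.~M. Pilarski, A.~White, and D.~Precup. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. In \emph{Proc.\ AAMAS}, 2011.
\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.
\bibitem{villani} C.~Villani. Hypocoercivity. \emph{Memoirs of the American Mathematical Society}, 202(950), 2009.
\bibitem{wangxiao} J.~Wang and L.~Xiao. Exploiting strong convexity from data with primal-dual first-order algorithms. arXiv:1703.02624, 2017.
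\bibitem{xu} T.~Xu, Z.~Yang, Z.~Wang, and Y.~Liang. A unified off-policy evaluation approach for general value function. arXiv:2107.02711, July 2021. A later version appeared as \emph{A unifying framework of off-policy general value function evaluation}, in \emph{Proc.\ NeurIPS}, 2022. Our numbering and comments refer only to the 2021 version.
\bibitem{youmallada} P.~You and E.~Mallada. Saddle flow dynamics: Observable certificates and separable regularization. arXiv:2009.14714, 2020.
\bibitem{smoothed} J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. arXiv:2010.15768, 2020.
\bibitem{gdice} S.~Zhang, B.~Liu, and S.~Whiteson. GradientDICE: Rethinking generalized offline estimation of stationary values. In \emph{Proc.\ ICML}, 2020.
\bibitem{reverse} S.~Zhang, V.~Veeriah, and S.~Whiteson. Learning retrospective knowledge with reverse reinforcement learning. In \emph{Proc.\ NeurIPS}, 2020.
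\end{thebibliography}

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proofs of Propositions \ref{prop:mono} and \ref{prop:ratio}}

\subsection{Supporting Lemma}

Throughout the proofs, $n$ stands for $t+\tau$.

\begin{lemma}\label{lem:rec}
Let $\tau\ge2$ and $X_t,c_1,c_2\ge0$. If $X_{t+1}\le(1-2/n)X_t+c_1/n^2+2c_2/n$ for all $t\ge0$, then $X_t\le\tau^2X_0/n^2+c_1/n+c_2$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Induct on $t$, using $0\le(n-2)/n^3\le1/(n+1)^2$ and $(n-1)/n^2\le1/(n+1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mono}}

Put $f_i=\delta^{i-1}\Phi_i(\theta_i-\theta_i')$. By \eqref{eq:P}, the Cauchy--Schwarz inequality and \eqref{eq:delta},
\begin{align*}
\ip{g(\theta)-g(\theta')}{\theta-\theta'}_\delta
&=\sum_i\Big\langle f_i-\gamma_iPf_i-\sum_{j<i}\delta^{i-j}A_{i,j}f_j,\ f_i\Big\rangle_\mu\\
&\ge(1-\gamma)\sum_i\nm{f_i}_\mu^2-C_A\sum_{l\ge1}\delta^l\sum_{j\le k-l}\nm{f_j}_\mu\nm{f_{j+l}}_\mu
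\ \ge\ \frac{1-\gamma}2\sum_i\nm{f_i}_\mu^2 .
\end{align*}
The last expression is at least $\frac12\lambda_G\nm{\theta-\theta'}_\delta^2$ by the definition of $\lambda_G$. \qed

\subsection{Proof of Proposition \ref{prop:ratio}}

Let $z_t=(u_t,v_t)=(w_t-w^*,\,y_t-y^*)$ and $Z=(R_\rho-w^*)\times\R^{d_\rho+1}$. With $F_t=(K_t^\top y_t,\ C_ty_t-K_tw_t+b)$, Algorithm~\ref{alg} gives
\[
z_{t+1}=\Gamma_Z(z_t-\beta_tF_t),\qquad
\E_tF_t=(p+K^\top v_t,\ Cv_t-Ku_t),\qquad
\nm{F_t}^2=\Oh(1+\nm{z_t}^2).
\]
The drift of $\nm{z_t}^2$ controls $\nm{v_t}^2$ but not $\nm{u_t}^2$. We therefore also measure the distance from $z_t$ to a moving point of $Z$:
\[
\bar u_0=0,\qquad \bar u_{t+1}=\bar u_t+\min\{\beta_t,1\}(u_t-\bar u_t),\qquad q_t=z_t-(\bar u_t,K\bar u_t).
\]
By convexity $\bar u_t\in R_\rho-w^*$. Hence $\ip p{u_t}\ge0$ and $\ip p{\bar u_t}\ge0$ by \eqref{eq:p}. Define the linear map $Hv=(K^\top v,\,Cv-v)$, with operator norm $\nm H$. Put $\sigma=\lambda_{\min}(C)\in(0,1]$, $M=(1+\nm H^2)/\sigma$ and
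\[
V_t=M\nm{z_t}^2+\nm{q_t}^2+3\ip p{\bar u_t}.
\]

Fix $t$ with $\beta_t\le1$ and drop the index $t$. Both $0$ and $(\bar u_{t+1},K\bar u_{t+1})$ lie in $Z$, and $\Gamma_Z$ does not increase the distance to a point of $Z$. Thus
\[
\nm{z_{t+1}}\le\nm{z-\beta F},\qquad \nm{q_{t+1}}\le\nm{q-\beta\tilde F},\qquad\text{where }\tilde F=F+\big(u-\bar u,\ K(u-\bar u)\big).
\]
Here $\E_t\tilde F=(p+K^\top v+u-\bar u,\ Cv-K\bar u)=q+(p,0)+Hv$. Also $\nm F^2+\nm{\tilde F}^2=\Oh(1+V)$, since $u-\bar u$ is the first block of $q$. Expanding the squares and using $-2\ip{Hv}q\le\nm H^2\nm v^2+\nm q^2$, we get
\begin{align*}
\E_t\nm{z_{t+1}}^2&\le\nm z^2-2\beta\sigma\nm v^2-2\beta\ip pu+\Oh\big(\beta^2(1+V)\big),\\
\E_t\nm{q_{t+1}}^2&\le\nm q^2-\beta\nm q^2+\beta\nm H^2\nm v^2-2\beta\ip p{u-\bar u}+\Oh\big(\beta^2(1+V)\big),\\
\ip p{\bar u_{t+1}}&=\ip p{\bar u}+\beta\ip p{u-\bar u}.
\end{align*}
Add these with weights $M$, $1$ and $3$, and discard the term $-(2M-1)\beta\ip pu\le0$. Since $2M\sigma-\nm H^2\ge1$, there is a constant $c>0$ with
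\begin{equation}\label{eq:drift}
\E_tV_{t+1}\le V-\beta\big(\nm v^2+\nm q^2+\ip p{\bar u}\big)+c\beta^2(1+V).
\end{equation}

The two blocks of $q$ are $u-\bar u$ and $v-K\bar u$, and
\[
Ku=K(u-\bar u)-(v-K\bar u)+v .
\]
As $K$ is injective, this gives $\nm u^2=\Oh(\nm q^2+\nm v^2)$. Hence $\nm v^2+\nm q^2+\ip p{\bar u}\ge2\nu V$ for some $\nu>0$ that depends only on $K$ and $C$.

Choose $t_0$ so that $c_\beta/(\nu(t_0+\tau))\le\min\{1,\nu/c\}$. For $t\ge t_0$, inequality \eqref{eq:drift} yields
\[
\E V_{t+1}\le(1-\nu\beta_t)\E V_t+c\beta_t^2\le\Big(1-\frac2n\Big)\E V_t+\frac{c\,c_\beta^2}{\nu^2n^2}.
\]
The finitely many variables $V_0,\dots,V_{t_0}$ are bounded, so Lemma~\ref{lem:rec}, started at $t_0$, gives $\E V_t=\Oh(1/n)$. Finally, $\nm{\hat\rho_{w_t}-\hat\rho_{w^*}}_D^2\le\lambda_{\max}(C)\nm{u_t}^2\le\lambda_{\max}(C)V_t$. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $\nm\cdot_*$ be $\nm\cdot$ in case (i) and $\nm\cdot_\delta$ otherwise. Then $\nm\cdot_*^2\le\nm\cdot^2\le\chi\nm\cdot_*^2$. By hypothesis or by Proposition~\ref{prop:mono},
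\begin{equation}\label{eq:mono}
\ip{g(\theta)-g(\theta^*)}{\theta-\theta^*}_*\ge\tfrac12\lambda_G\nm{\theta-\theta^*}_*^2\qquad\text{for all }\theta\in R_\theta .
\end{equation}

\noindent{\bf Removing the projection.} For every $\vartheta$ and every $\alpha>0$,
\begin{equation}\label{eq:proj}
\nm{\Gamma_{R_\theta}(\vartheta)-\theta^*}_*\le\nm{\vartheta-\theta^*+\alpha g(\theta^*)}_* .
\end{equation}
In cases (i) and (ii), this holds because $\theta^*=\Gamma_{R_\theta}(\theta^*-\alpha g(\theta^*))$ and the projection is nonexpansive, block by block in case (ii). In case (iii) we may assume $\vartheta\notin R_\theta$, so that $\Gamma_{R_\theta}(\vartheta)=\ell_0\vartheta$ with $0\le\ell_0<1$. For $\ell\ge\ell_0$ we have $\nm{\ell\vartheta}_*\ge\delta^{k-1}\nm{\ell_0\vartheta}\ge\nm{\theta^*}_*$. Therefore $\frac{d}{d\ell}\nm{\ell\vartheta-\theta^*}_*^2\ge2\nm\vartheta_*(\nm{\ell\vartheta}_*-\nm{\theta^*}_*)\ge0$, which gives \eqref{eq:proj}.

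\medskip
\noindent{\bf One step.} Put $e_t=\nm{\theta_t-\theta^*}_*$, $r_t=\nm{\hat\rho_{w_t}-\rho}_D$ and $\Delta_t=\hat\rho_{w_t}(\xi_t)g(x_t,\theta_t)-g(\theta^*)$. By \eqref{eq:unbiased} and $\nm\rho_D\ge1$,
\[
\nm{\E_t\Delta_t-(g(\theta_t)-g(\theta^*))}\le D_gr_t,\qquad
\E_t\nm{\Delta_t}^2\le D_g^2(r_t+2\nm\rho_D)^2 .
\]
By \eqref{eq:proj}, $e_{t+1}\le\nm{\theta_t-\theta^*-\alpha_t\Delta_t}_*$. Squaring and applying \eqref{eq:mono},
\begin{align*}
\E_te_{t+1}^2&\le(1-\lambda_G\alpha_t)e_t^2+2\alpha_tD_gr_te_t+2\alpha_t^2D_g^2\big(r_t^2+4\nm\rho_D^2\big)\\
&\le\Big(1-\frac2n\Big)e_t^2+\frac{2c_\alpha^2D_g^2}{\lambda_G^2}\Big(\frac{r_t^2}n+\frac{4\nm\rho_D^2}{n^2}\Big).
\end{align*}
The second line uses $2D_gr_te_t\le\frac12\lambda_Ge_t^2+2D_g^2r_t^2/\lambda_G$, the bounds $4/n\le\lambda_G\alpha_t\le c_\alpha/n$, and $c_\alpha+c_\alpha^2/n\le c_\alpha^2$.

Proposition~\ref{prop:ratio} gives $\E r_t^2\le2D_\rho/n+2\varepsilon_\rho^2$. Take expectations, apply Lemma~\ref{lem:rec} to $X_t=\E e_t^2$, and return to the Euclidean norm. This is \eqref{eq:main}. \qed

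\section{Proof of Theorem \ref{thm:truth}}

Let $E_i=\nm{\Phi_i\theta_i^*-G_{\pi,i}}_\mu$, and let $E_i^\circ$ be the $i$-th minimum in the statement. By \eqref{eq:VI}, $\Phi_i\theta_i^*$ is the $\mu$-projection of $(\T\Phi\theta^*)_i$ onto $\Phi_iR_i$. If $g(\theta^*)=0$, this holds with $R_i$ the whole space. Compare it with the projection of $G_{\pi,i}=(\T G_\pi)_i$. Nonexpansiveness and \eqref{eq:P} give
\[
E_i\le E_i^\circ+\gamma E_i+C_A\sum_{j<i}E_j .
\]
Multiply by $\delta^i$ and sum. By \eqref{eq:delta}, $\sum_i\delta^iE_i\le\sum_i\delta^iE_i^\circ+\frac{1+\gamma}2\sum_i\delta^iE_i$, as required. \qed

\section{Proofs of Examples \ref{ex:set} and \ref{ex:chi}}

Both examples are forward problems with one action and two states $s=\pm1$. The next state is uniform and $D$ is uniform, so $\rho\equiv1$. Take $\phi_i\equiv1$, $\psi(s)=1+hs$ with $0<h<1$, and $R_\rho=\{1\}$. Then $\lambda_G=1-\gamma$ and $\varepsilon_\rho=h$. Moreover $\E[\psi_t(\psi_t-\psi_t')]=h^2\ne0$, as \cite{xu} requires.

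\begin{proof}[Proof of Example \ref{ex:set}]
Let $J$ be the rotation of $\R^2$ by a right angle. Take $d_1=d_2=2$, $\gamma_1=\gamma_2=\frac12$, $B=0$ and $A_{2,1}=(I-J)P$. Then
\[
g(x,\theta)=g(\theta)=\big(\tfrac12\theta_1,\ \tfrac12\theta_2-(I-J)\theta_1\big).
\]
Let $R_\theta=\{(\omega,\omega):\nm\omega\le1\}$. At $(\omega,\omega)$ the two blocks of $g$ sum to $J\omega$. So \eqref{eq:VI} reads $\ip{J\omega^*}\omega\ge0$ for all $\nm\omega\le1$, and its only solution is $\theta^*=0$.

GenTD sends $\omega_t$ to the projection of $\omega_t-\frac12\alpha_t\psi_tJ\omega_t$ onto the unit disc. Since $J\omega_t\perp\omega_t$, an iterate on the unit circle stays on it. Starting from $\nm{\omega_0}=1$, we get $\nm{\theta_T}^2=2$ for every $T$ and every $h$. Note also that $\ip{g(\theta)-g(0)}\theta=0$ on $R_\theta$, contrary to \cite[Proposition 2]{xu}.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:chi}]
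Take $h=\lambda^k$, $d_i=1$, $\gamma_i=1-\lambda$, $B_1(s)=s$ and $A_{i,i-1}=P$. All other signals and couplings are zero. Then
\[
g(x,\theta)=(\lambda\theta_1-s,\ \lambda\theta_2-\theta_1,\ \dots,\ \lambda\theta_k-\theta_{k-1}),
\]
so $\theta^*=0$ and $D_g\le2\sqrt k$. The direction used by GenTD is $(1+hs)g(x,\theta)$. It is a bounded unbiased sample of $g(\theta)-(h,0,\dots,0)$, which is the mean direction of the same problem with $B_1\equiv h$. Apply Theorem~\ref{thm:main}(ii) to that problem, with this sample and the exact ratio $\hat\rho\equiv1$. It shows that $\theta_T\to(h/\lambda,\dots,h/\lambda^k)$ in mean square. The last coordinate of this limit is $1$.
\end{proof}

\end{document}
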